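# Condition-number-free gradient method for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods for low-rank matrix estimation converge locally at the rate $1-\Theta(\kappa^{-1/2})$, where $\kappa$ is the condition number of the measurements on the tangent space. In matrix completion, $\kappa$ can be almost quadratic in the dimension $n$. This paper removes $\kappa$ from the rate for every $\mathrm{poly}(r,\log n)$-connected observation pattern $\Omega$, provided that the singular subspaces are random. We split the pattern into a hierarchy of well-conditioned subproblems and run Nesterov's method on each. The resulting Riemannian iteration divides the error by $n$ at the cost of one gradient evaluation, whatever the singular values are. For a product of isotropic random factors, no starting point is needed: the matrix is recovered to accuracy $\varepsilon$ in $O(|\Omega|\log(n/\varepsilon))$ operations. Neither result assumes random sampling or a spectral gap.

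## 1 Introduction

Low-rank matrix estimation asks for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r$, given linear measurements $y=\mathcal A(X_\star)$:

$$\min_X\ \tfrac12\|\mathcal A(X)-y\|_2^2\quad\text{s.t.}\quad \operatorname{rank}(X)=r. \tag{1}$$

In Matrix Completion (MC), $\mathcal A=\mathcal P_\Omega$ reveals the entries in a set $\Omega$. Standard solvers include iterative hard thresholding [2] and Riemannian gradient descent [3, 4]. Their local speed depends on $\kappa=\lambda_{\max}/\lambda_{\min}$, the ratio of the extreme eigenvalues of $\mathcal A^*\mathcal A$ on the tangent space at $X_\star$.

Momentum replaces $\kappa$ by its square root. Building on [5], Li, Peng, Pan and Zhao [1, Theorem 2] found that the best local rate of Nesterov's method, and of its Riemannian version NARG, is

$$\rho_{\rm opt}=1-\frac{2}{\sqrt{3\kappa+1}}. \tag{2}$$

The heavy ball method improves the constant [6], and over-relaxed alternating minimization also gives a square-root speed-up [7]. Gauss–Newton methods converge quadratically [8], but each step must solve the ill-conditioned linear system. Since (1) contains ordinary least squares, black-box gradient methods cannot avoid $\sqrt\kappa$ in general [9]. Further progress has to use the structure of $\mathcal A$.

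For MC, this structure is the bipartite graph with edge set $\Omega$. Efficient recovery is known when the graph is random [10–12], has a large spectral gap [13], or contains a random graph [14]. Other results treat chains of fully observed blocks [15] and rank one [16]. For general patterns, Garamvölgyi, Jackson, Jordán and Villányi [17] proved that $O(r^3)$-connectivity determines a generic matrix uniquely. That theorem gives no algorithm, and on such patterns (2) can be as poor as $1-\mathrm{polylog}(n)/n$.

We show that high connectivity is enough for fast computation. There are three contributions.

1) Every highly connected pattern has a hierarchy of $O(\log n)$ levels whose subproblems have condition number $\mathrm{poly}(r,\log n)$ for random factors.
2) A Multilevel Accelerated Riemannian Gradient method (MARG) replaces (2) by $1/n$, with the same order of cost per iteration (Theorem 1).
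3) For $X_\star=UV^\top$ with isotropic factors, the hierarchy yields global convergence in nearly linear time (Theorem 2).

**Table 1.** Local rates for MC. The last row uses Assumption 1 and high connectivity, which the other rows do not need.

| Algorithm | Local rate | Main work per iteration |
|---|---|---|
| NARG [1] | $1-2/\sqrt{3\kappa+1}$ | one gradient, $O(\lvert\Omega\rvert r)$ |
| Heavy ball [6] | $1-2/(\sqrt\kappa+1)$ | one gradient and a truncated SVD |
| Gauss–Newton [8] | quadratic | least squares in $\Theta(nr)$ unknowns |
| MARG | $1/n$ | $O(\lvert\Omega\rvert r)$ |

Several ideas come from earlier work. The rigidity view of MC is due to Singer and Cucuringu [18], and rigid bodies joined by bars go back to Tay [19]. We use the expander decomposition of [20] and contract repeatedly, as in [21]. Relative matrix concentration combined with vertex elimination is familiar from Laplacian solvers [22]. Our initialization adapts sample splitting for alternating minimization [23], with fresh rows and columns in place of fresh entries.

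### 1.1 Notation and Organization

Rows $i$ and columns $j$ are the $n=n_1+n_2$ *vertices* of the graph $\Omega$, and $w$ denotes either kind. The graph is *$k$-connected* if $n>k$ and it stays connected after any $k-1$ vertices are deleted. In that case $|\Omega|\ge nk/2$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_r=\sigma_r(X_\star)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Costs count real arithmetic operations, and matrices of rank $r$ are stored in factored form. If $U_X,V_X$ are orthonormal bases of the column and row spaces of $X$, the orthographic retraction [1, 24] of a tangent vector $\Xi$ is

$$\mathcal R_X(\Xi)=(X+\Xi)V_X\,[U_X^\top(X+\Xi)V_X]^{-1}\,U_X^\top(X+\Xi).$$

Sect. 2 builds the hierarchy. Sect. 3 and Sect. 4 treat local and global convergence. Sect. 5 gives examples and Sect. 6 concludes. The proofs are in the appendices.

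## 2 Decomposition of the observation pattern

### 2.1 The model

The pattern $\Omega$ is deterministic. Only the factors are random.

**Assumption 1.** $X_\star=U\Sigma V^\top$ with $\Sigma\in\mathbb R^{r\times r}$ invertible. The rows $p_i$ of $U$ and $p_j$ of $V$ are independent, with $\mathbb E\,p_wp_w^\top=I$ and $\|p_w\|^2\le\beta$.

Taking traces shows that $\beta\ge r$. Random signs give $\beta=r$. Gaussian factors are covered with $\beta=O(r+\log n)$, after conditioning on the row norms and rescaling. As $\Sigma$ may depend on $U$ and $V$, this includes the random orthogonal model of [10] with arbitrary singular values.

### 2.2 A hierarchy of expanders

We maintain a partition of the vertices into *singletons* and *bodies*. A body will be a set on which the factors are known up to a common change of basis. Put

$$\phi=c/\log^3n,\qquad \gamma=\phi^2/2,\qquad K=\lfloor\phi h^2/4\rfloor,\qquad \tau=200/(\phi^2h),$$

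where $h\ge C/\phi^2$ is an integer.

> **Algorithm 1 (Hierarchy).** Start with all vertices as singletons. Until some body misses fewer than $K$ vertices, form a new *level* as follows.
>
> 1. Each singleton selects $h$ edges of $\Omega$ leaving it, and each body selects $K$. These are its *arcs*, directed outwards. The arcs of a part have distinct heads and use each tail at most $h$ times.
> 2. A vertex of a body is a *hub* if it is the head of at least $h$ arcs. Create a *vertex node* $\langle w\rangle$ for each singleton or hub $w$, and a *body node* for each body. An arc starts at the node of the part that selected it. If its head is $w$, it ends at $\langle w\rangle$ when that node exists, and otherwise at the node of the body containing $w$.
> 3. A vertex node is a row node or a column node according to its vertex. Give each body node one of these two types. Keep the arcs whose endpoints both match the types of their nodes. Choose the types so that at least a quarter of the arcs are kept.
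> 4. Add $h$ loops to each vertex node and $K$ to each body node. Compute an expander decomposition with parameter $\phi$ (Lemma 5), then remove the loops and the arcs between clusters.
> 5. Discard the clusters without arcs, and those with a body node and fewer than $K/12$ arcs. The others are the *pieces*. For each piece, merge its singletons and bodies into one body. Hub nodes play no part in the merge.
>
> At the end, each vertex outside the last body is called *leftover* and picks $h$ neighbours in that body as its *anchors*.

Each arc $e$ of a piece carries an entry $(i,j)\in\Omega$, and it joins a row node $x$ to a column node $y$. We keep these letters in sums over $e$. Let $d_x$ be the degree of a node $x$ in its piece.

**Lemma 1 (Structure of the pieces).** *Let $\Omega$ be $2K$-connected. With probability $1-O(1/n)$, Algorithm 1 takes $O(|\Omega|\log n+n(h+\log n)\log^7n)$ operations. It produces $O(\log n)$ levels, with fewer than $n$ pieces and $O(nh)$ arcs in total. Every piece has two properties.*

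- **(P1)** *$\sum_e(f_x-f_y)^2\ge\gamma\min_t\sum_xd_x(f_x-t)^2$ for all real functions $f$ on its nodes.*
- **(P2)** *For each vertex $w$ and each node $x\neq\langle w\rangle$, at most $\tau d_x$ arcs at $x$ contain $w$.*

The proof is in Appendix B. Property (P2) prevents one random vector from dominating a node, and it is the reason for detaching the hubs. The hierarchy is independent of $X_\star$.

## 3 Local convergence of MARG Algorithm

### 3.1 Linearization on a piece

For $G\in\mathbb R^{r\times r}$, put $G*q=Gq$ if $q$ belongs to a row and $G*q=-G^\top q$ if it belongs to a column. This infinitesimal change of basis satisfies

$$(G*q_i)\cdot q_j+q_i\cdot(G*q_j)=0.$$

Let each node $x$ of a piece $\Gamma$ hold a vector $q_{x,w}\in\mathbb R^r$ for each of its vertices $w$. A *correction* $\xi$ assigns a vector $\xi_x\in\mathbb R^r$ to each vertex node and a matrix $\xi_x\in\mathbb R^{r\times r}$ to each body node. Its effect on $w$ is $\xi_x[w]=\xi_x$ in the first case and $\xi_x[w]=\xi_x*q_{x,w}$ in the second. Define

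$$(J_\Gamma\xi)_e=\xi_x[i]\cdot q_{y,j}+q_{x,i}\cdot\xi_y[j],\qquad \|\xi\|_D^2=\sum_xd_x\|\xi_x\|_F^2,$$

where $D$ multiplies $\xi_x$ by $d_x$. Let $\iota(G)$ be the correction equal to $G$ at body nodes and to $G*q_{x,w}$ at vertex nodes. Then $J_\Gamma\iota(G)=0$.

**Lemma 2 (Conditioning of the pieces).** *Let Assumption 1 and the conclusions of Lemma 1 hold, with $h\ge C\beta^2\log^{13}n$. The following are true with probability $1-O(1/n)$.*

*(i) The mean of $p_wp_w^\top$ lies between $I/2$ and $3I/2$ when $w$ runs over all rows, over all columns, over the anchors of a leftover vertex, or over the far endpoints of the arcs at a node.*

*(ii) Let $F,F'$ have singular values in $[1/2,2]$. Suppose the vectors held in a piece are within $n^{-2}$ of $Fp_i$ for rows and of $F'p_j$ for columns. Then $\ker J_\Gamma$ is the range of $\iota$, and $\|\iota(G)\|_D\ge c\|G\|_F$. The non-zero eigenvalues of $D^{-1/2}J_\Gamma^\top J_\Gamma D^{-1/2}$ lie in $[c\gamma/\beta,\,C\beta]$.*

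The proof is in Appendix C. Thus each piece has condition number $O(\beta^2\log^6n)$, however large $\kappa$ is.

Let $\mathrm{NAG}_\Gamma(b)$ run $N=\lceil C\beta\log^5n\rceil$ Nesterov steps from zero on $\frac12\|J_\Gamma D^{-1/2}\zeta-b\|^2$ and return $\xi=D^{-1/2}\zeta$. Let $\mathrm{LS}_\Gamma(b)$ be the exact least-squares solution of least $D$-norm. Both maps are linear. Lemmas 2 and 7 give

$$\|\mathrm{LS}_\Gamma\|\le n,\qquad \|\mathrm{NAG}_\Gamma-\mathrm{LS}_\Gamma\|\le n^{-C_0\log n}, \tag{3}$$

where $C_0$ can be made any fixed constant by the choice of $N$.

### 3.2 MARG Algorithm

> **Algorithm 2 (MARG).** Run Algorithm 1 once, with $h=\lceil C\beta^2\log^{13}n\rceil$. For $t=0,1,\dots$:
>
> 1. Let $q_i$ and $q_j$ be the rows of $\sqrt{n_1}\,U_{X_t}$ and $\sqrt{n_2}\,V_{X_t}$. Every node uses $q_{x,w}=q_w$. Set $R=\mathcal P_\Omega(X_\star-X_t)$ and $z_w=0$ for all $w$.
> 2. For each level in order, compute $b_e=R_{ij}-z_i\cdot q_j-q_i\cdot z_j$ on all its arcs. Then, in each piece, compute $\xi=\mathrm{NAG}_\Gamma(b)$ and add $\xi_x[w]$ to $z_w$ for every vertex $w$ of every non-hub node $x$.
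> 3. Refit $z_w$ for each leftover vertex by least squares, using the equations $z_i\cdot q_j+q_i\cdot z_j=R_{ij}$ at its anchors.
> 4. Put $\Xi_{ij}=z_i\cdot q_j+q_i\cdot z_j$ and $X_{t+1}=\mathcal R_{X_t}(\Xi)$.

**Theorem 1 (Convergence Rate of MARG).** *Let Assumption 1 hold and let $\Omega$ be any $C\beta^4\log^{23}n$-connected pattern. With probability $1-O(1/n)$, for every $X_0$ of rank $r$ with $\|X_0-X_\star\|_F\le n^{-C\log n}\sigma_r$, Algorithm 2 satisfies*

$$\|X_{t+1}-X_\star\|_F\le\frac1n\,\|X_t-X_\star\|_F\qquad(t\ge0).$$

*Preprocessing takes $O(|\Omega|\log n)$ operations, and each iteration takes $O(|\Omega|r)$.*

The proof is in Appendix D.

**Remark 1 (Comparison with NARG).** The bound holds at every step. It involves neither $\kappa$ nor the condition number of $X_\star$. The parameters depend only on $n$, $r$ and $\beta$, whereas the tuning behind (2) requires $\lambda_{\min}$ and $\lambda_{\max}$. The radius is small, which motivates the next section.

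## 4 Extension to global convergence

In this section $\Sigma=I$, so an arc $e$ carries the value $X_e=p_i\cdot p_j$. For invertible $g$, write $g\circ q=gq$ for rows and $g\circ q=g^{-\top}q$ for columns. A body $S$ is *solved to accuracy $\eta$* if we hold vectors with

$$\|q_w-g_S\circ p_w\|\le\eta\quad(w\in S)\qquad\text{for some }g_S\text{ with }\|g_S^{\pm1}\|\le2.$$

We solve the pieces level by level.

### 4.1 Initialization on a piece

Give each node local coordinates: $s_{x,w}=q_w$ at a body node, and the scalar $s_{x,w}=1$ at a vertex node. Node $x$ keeps a matrix $B_x$, and its estimates are $\hat p_{x,w}=B_xs_{x,w}$. Row nodes and column nodes are updated alternately, rows first, for $T=\Theta(\log^8n)$ steps. Put $\omega=c/T^2$ and $\theta=\omega/(8\beta^2T)$.

In each step, every vertex of an arc that has not been drawn before is *drawn* with probability $\theta$. Here and in Appendix E.1, $x$ denotes the node being updated. An arc $e$ at $x$ has endpoint $w$ in $x$ and endpoint $w'$ in the neighbouring node $y$.

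If $x$ is a vertex node, $\mathrm{Av}$ is the sum over its arcs with $w'$ drawn in this step, divided by $\theta d_x$. If $x$ is a body node, $\mathrm{Av}$ is the sum over its arcs with both $w$ and $w'$ drawn in this step, divided by $\theta^2d_x$. We use two updates:

$$B_x=\mathrm{Av}\big[X_e\,\hat p_{y,w'}s_{x,w}^\top\big]\,\big(\mathrm{Av}[s_{x,w}s_{x,w}^\top]\big)^{-1}, \tag{4}$$

$$B_x=\arg\min_B\ \mathrm{Av}\big[(\hat p_{y,w'}\cdot Bs_{x,w}-X_e)^2\big]. \tag{5}$$

> **Algorithm 3 (Global multilevel method).** Run Algorithm 1 with $h=\lceil(\beta\log n)^C\rceil$. For each level and each of its pieces:
>
> 1. Give the column vertices independent $\mathcal N(0,I)$ estimates. Take $T/2$ steps (4), then $T/2$ steps (5).
> 2. Set $q_{x,w}=B_x$ at vertex nodes. For all $w$ in a body, set $q_{x,w}=B_x\circ q_w$ at a row node and $q_{x,w}=B_x^{-\top}\circ q_w$ at a column node. Replace every $q_{x,w}$ by $L^{-1}\circ q_{x,w}$, where $L$ is the Cholesky factor of the mean of $q_{x,i}q_{x,i}^\top$ over the row ends of the arcs.
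> 3. Take Gauss–Newton steps. In each, compute $\xi=\mathrm{NAG}_\Gamma(b)$ with $b_e=X_e-q_{x,i}\cdot q_{y,j}$. Add $\xi_x$ at vertex nodes, and apply $I+\xi_x$ through $\circ$ at body nodes.
> 4. Pass the vectors of the non-hub nodes to the merged body.
>
> Finally, fit each leftover vertex to its anchors by least squares and return $\hat X_{ij}=q_i\cdot q_j$.

Call the vectors of a piece *$(\delta,\eta)$-accurate for $g$* if two conditions hold:

- At each vertex node, $\|q_{x,w}-g\circ p_w\|\le\delta$.
- At each body node there is $g_x$ with $\|g_x-g\|\le\delta$ and $\|q_{x,w}-g_x\circ p_w\|\le\eta$ for all $w$ in the body.

**Lemma 3 (Initialization).** *Fix a constant $C_1$, and take the constants in $T$ and $h$ large enough. On the event of Lemma 2, the following holds for each piece except with probability $n^{-5}$. If its bodies are solved to accuracy $\eta\le n^{-CT}$, then lines 1–2 return vectors that are $(n^{-C_1},4\eta)$-accurate for some $g$ with $\|g^{\pm1}\|\le3/2$.*

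### 4.2 Refinement and total cost

**Lemma 4 (Refinement).** *There is an absolute constant $C_1$ with the following property on the event of Lemma 2. Starting from the output of Lemma 3, $O(\log(1/\eta))$ Gauss–Newton steps solve the merged body to accuracy $n^{C_1}\eta$.*

**Theorem 2 (Global convergence in nearly linear time).** *Let Assumption 1 hold with $\Sigma=I$, and let $\Omega$ be any $(\beta\log n)^C$-connected pattern. For $0<\varepsilon<1$, with probability $1-O(1/n)$, Algorithm 3 returns $\hat X$ with $\|\hat X-X_\star\|_F\le\varepsilon$ in $O(|\Omega|\log(n/\varepsilon))$ operations.*

Appendix E proves these three statements and specifies $\eta$ at each level.

## 5 Examples

**Large condition number.** Arrange $2m\ge6$ groups of equal size in a cycle, alternating between rows and columns. Join consecutive groups by any $k$-connected $\Delta$-regular bipartite graph. The union is $k$-connected, because consecutive links share at least $k$ vertices. The links may be sparse and need not contain any fully observed block.

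Take random sign factors, and put $f_w=\cos(\pi t/m)$ on group $t$. The matrix $Z_{ij}=(f_i-f_j)p_{i1}p_{j1}$ is tangent at $X_\star$ and satisfies

$$\|Z\|_F^2=n_1^2,\qquad \|\mathcal P_\Omega Z\|_F^2\le2\Delta n_1(\pi/m)^2.$$

The tangent matrix whose only non-zero row is $(p_{j1})_j$ shows that $\lambda_{\max}\ge2\Delta/n_1$. Hence $\kappa\ge m^2/\pi^2$ and $\rho_{\rm opt}\ge1-4/m$.

For fixed $r$, Theorem 1 allows $m=n/\mathrm{polylog}(n)$. At the rate (2), halving the error then takes $n/\mathrm{polylog}(n)$ iterations. MARG needs one.

**Low connectivity.** There are $r^2$-connected patterns that do not determine a generic matrix of rank $r$ even locally [17]. A sufficient connectivity bound must therefore grow polynomially with $r$.

## 6 Conclusion

On every highly connected pattern with random singular subspaces, the $\sqrt\kappa$ in the accelerated local rate can be removed without increasing the order of the cost per iteration. For isotropic factors, the basin of attraction can be removed too.

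The results concern exact data and random factors. They do not improve (2) for general sensing operators or worst-case matrices. The polynomial factors in the connectivity are large, and we make no claim about practical sizes. Reducing them, and extending Theorem 2 to general $\Sigma$, are left open.

## Appendix A Auxiliary lemmas

**Lemma 5 (Expander decomposition [20]).** *Let a multigraph have $m\le3n^2$ edges, loops included. In time $O((m+n)\phi^{-1}\log^4n)$, with probability $1-O(n^{-5})$, its nodes can be partitioned into clusters with $O(\phi m\log^3n)$ edges between clusters. Within a cluster $\Gamma$, each set $A$ is joined to $\Gamma\setminus A$ by at least $\phi\min(\operatorname{vol}A,\operatorname{vol}(\Gamma\setminus A))$ edges. Volumes are degree sums in the input graph.*

For $m<n$, the stated probability follows by decomposing $\lceil n/m\rceil$ disjoint copies and keeping the best one.

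**Lemma 6 (Matrix Chernoff bound [25]).** *Let $Y_k$ be independent positive semidefinite quadratic forms in dimension $d$. Put $M=\mathbb E\sum_kY_k$ and suppose $Y_k\preceq\rho M$. Then $M/2\preceq\sum_kY_k\preceq3M/2$, except with probability $2d\,e^{-1/(12\rho)}$.*

**Lemma 7 (Nesterov's method [9, Sect. 2.2]).** *Let the non-zero Hessian eigenvalues of a least-squares problem lie in $[a,b]$, and let $\zeta_\star$ be its solution of least norm. From zero, $N$ steps with stepsize $1/b$ and momentum $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ give*

$$\|\zeta_N-\zeta_\star\|^2\le(1+b/a)\,e^{-N\sqrt{a/b}}\,\|\zeta_\star\|^2.$$

The strongly convex bound applies because the iterates stay orthogonal to the kernel.

**Lemma 8 (Gaussian perturbation [26]).** *If $A\in\mathbb R^{r\times r}$ is fixed and $\Psi$ has independent standard Gaussian entries, then $\Pr\{\|(A+s\Psi)^{-1}\|\ge t\}\le2.35\sqrt r/(st)$.*

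## Appendix B Proof of Lemma 1

Let $\Phi$ be $h$ times the number of singletons plus $K$ times the number of bodies. This is the number of arcs selected at a level. We show by induction that each body has at least $\phi h/2$ vertices.

*Selection.* All degrees in $\Omega$ are at least $2K\ge h$, so singletons can select their arcs. A body $S$ selects greedily. Suppose it stops with fewer than $K$ arcs. Then every edge leaving $S$ meets one of the fewer than $K$ used heads, or one of the fewer than $K/h$ tails used $h$ times. We have $|S|>K/h$, and at least $K$ vertices lie outside $S$. So deleting these fewer than $2K$ vertices disconnects $\Omega$, a contradiction.

*Surviving arcs.* With uniformly random types, each arc is kept with probability at least $1/4$. The method of conditional expectations finds suitable types in linear time.

There are at most $\Phi/h$ hubs, so the graph in line 4 has at most $3\Phi$ edges. For a small enough constant in $\phi$, the decomposition cuts at most $\Phi/12$ arcs. Line 5 loses at most $K/12$ arcs per body. The pieces therefore contain at least $\Phi/12$ arcs.

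*Property (P1).* Degrees in a piece are at most the volumes in Lemma 5. So the piece has conductance at least $\phi$, and Cheeger's inequality gives (P1).

*Property (P2).* Apply Lemma 5 with $A=\{x\}$. Every node has volume at least $h$, so $d_x\ge\phi h$. A body node has volume at least $K$. Its complement in the piece meets every arc and so has volume at least $K/12$. Hence $d_x\ge\phi K/12$ at body nodes.

At a vertex node other than $\langle w\rangle$, at most two arcs contain $w$, one in each direction. At a body node, at most $h$ arcs have tail $w$. Fewer than $h$ have head $w$ if $w$ is in the body, and at most one does otherwise. Since $K\ge\phi h^2/8$, both $2/(\phi h)$ and $24h/(\phi K)$ are at most $\tau$.

*Progress.* Consider a piece with $b$ bodies and $s$ singletons. It has at most $Kb+hs$ arcs, and its merge lowers $\Phi$ by $Kb+hs-K$. We claim this decrease is at least half its number of arcs.

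- If $b\ge2$, the claim is immediate.
- If $b=0$, take a hub node if there is one, and any node otherwise. All its neighbours are singletons, so $s\ge\phi h/2$ and $hs\ge2K$. This also proves the size bound for new bodies.
- If $b=1$, the arcs selected by the body end at distinct vertex nodes of the same type. Each of these nodes has a further arc, selected by a singleton, and these further arcs are distinct. So the piece has at most $2hs$ arcs.

Thus $\Phi$ starts at $nh$ and shrinks by a factor of at most $23/24$ per level. This bounds the numbers of levels and arcs. Each piece merges at least two parts, so there are fewer than $n$ pieces. Selection costs $O(|\Omega|)$ per level, and Lemma 5 accounts for the remaining time. Finally, each leftover vertex has more than $K\ge h$ neighbours in the last body. ∎

## Appendix C Proof of Lemma 2

The bound on $h$ gives $\beta^2\tau/\gamma\le c/\log n$. Each use of Lemma 6 below therefore fails with probability at most $n^{-10}$, and a union bound covers all of them. Part (i) follows from Lemma 6 because no vertex has weight above $\tau$ in any of the means.

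For (ii), first take $q_{x,w}=p_w$. In this appendix, matrix norms are Frobenius norms.

*Step 1: row vectors.* Consider families of $r\times r$ matrices $G_x$, one per node, in which the value at each row vertex node is the mean over its arcs of the neighbouring values. Let $\bar G$ be the degree-weighted mean of the family. By (P1),

$$\mathcal D:=\sum_e\|G_x-G_y\|^2\ \ge\ \gamma\mathcal V,\qquad \mathcal V:=\sum_xd_x\|G_x-\bar G\|^2.$$

The forms $Y_i=\sum_{e\ni i}\|(G_x-G_y)p_i\|^2$ are independent, and their means add up to $\mathcal D$.

The arcs at $\langle i\rangle$ satisfy $\sum\|G_x-G_y\|^2\le\sum\|\bar G-G_y\|^2$, because $G_x$ is their mean. For the other arcs containing $i$, use $\|G_x-G_y\|^2\le2\|G_x-\bar G\|^2+2\|G_y-\bar G\|^2$. By (P2),

$$Y_i\le2\beta\tau\mathcal V\le(2\beta\tau/\gamma)\,\mathcal D.$$

Lemma 6 now gives, for all such families at once,

$$\sum_e\|(G_x-G_y)p_i\|^2\ge\gamma\mathcal V/2. \tag{6}$$

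*Step 2: column vectors.* Condition on row vectors that satisfy (6) and their part of (i). Given $\xi$, define a family as follows.

- At a body node, $G_x=\xi_x$.
- At a column vertex node $y$, $G_y$ minimizes $\sum_{e\text{ at }y}\|\xi_x[i]-G_yp_i\|^2$.
- At a row vertex node, $G_x$ is the mean of the neighbouring values.

Put $\alpha_x=\xi_x-G_x*p_w$ at a vertex node $\langle w\rangle$, and $\alpha_x=0$ at a body node. Put

$$u_e=\xi_x[i]-G_yp_i=\alpha_x+(G_x-G_y)p_i.$$

This is linear in $\xi$ and does not involve the column vectors. The cross terms cancel at each row vertex node, so (6) gives

$$\mathcal E:=\sum_e\|u_e\|^2\ \ge\sum_{\text{row nodes}}d_x\|\alpha_x\|^2+\gamma\mathcal V/2. \tag{7}$$

The forms $Y_j=\sum_{e\ni j}(u_e\cdot p_j)^2$ are independent, and their means add up to $\mathcal E$. On the arcs at $\langle j\rangle$, replacing $G_y$ by $\bar G$ cannot decrease $\sum\|u_e\|^2$. Expanding each term around $\bar G$ and using (P2), we get

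$$\sum_{e\ni j}\|u_e\|^2\le3\tau\Big(\sum_{\text{row nodes}}d_x\|\alpha_x\|^2+\beta\mathcal V\Big)\le\frac{6\beta\tau}{\gamma}\,\mathcal E.$$

So $Y_j\le(6\beta^2\tau/\gamma)\mathcal E$, and Lemma 6 gives $\sum_e(u_e\cdot p_j)^2\ge\mathcal E/2$ for all $\xi$.

*Step 3: the spectrum.* We have $(J_\Gamma\xi)_e=u_e\cdot p_j+p_i\cdot\alpha_y$. At a column vertex node, the normal equations $\sum_eu_ep_i^\top=0$ cancel the cross terms. By (i) and (7),

$$\|J_\Gamma\xi\|^2\ge\frac12\sum_xd_x\|\alpha_x\|^2+\frac\gamma4\mathcal V\ge\frac{\gamma}{8\beta}\|\xi-\iota(\bar G)\|_D^2.$$

The last step uses $\|\xi_x-\iota(\bar G)_x\|^2\le2\|\alpha_x\|^2+2\beta\|G_x-\bar G\|^2$. Applying (i) at each node also gives $\|J_\Gamma\xi\|^2\le3\beta\|\xi\|_D^2$.

*Step 4: other vectors.* Using $Fp_i$ and $F'p_j$ amounts to replacing $\xi_x$ by $F'^\top\xi_x$ at row vertex nodes, by $F^\top\xi_x$ at column vertex nodes, and by $F'^\top\xi_xF$ at body nodes. This changes singular values by a factor of at most $4$.

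A further perturbation of size $n^{-2}$ changes $J_\Gamma D^{-1/2}$ by $O(\sqrt\beta\,n^{-2})$ in operator norm. This is negligible against $\sqrt{\gamma/\beta}$, because $n>h$. So all eigenvalues are at most $C\beta$, and at most $r^2$ of them lie below $c\gamma/\beta$.

If the piece has a body node, then $\|\iota(G)\|_D\ge\|G\|$. Otherwise, (i) gives $\|\iota(G)\|_D^2\ge\sum_e\|Gq_{x,i}\|^2\ge c\|G\|^2$. The range of $\iota$ is thus an $r^2$-dimensional subspace of the kernel, and it accounts for all the small eigenvalues. ∎

## Appendix D Proof of Theorem 1

Assume the events of Lemmas 1 and 2. Let $X=X_t$ lie in the stated ball, and put $E=X_\star-X$. By Wedin's theorem, $U_X$ and $V_X$ are within $O(\|E\|_F/\sigma_r)$ of orthonormal bases of the column spaces of $U$ and $V$. Together with Lemma 2(i), this shows that the vectors $q_w$ satisfy the hypothesis of Lemma 2(ii).

Let $\mathcal M$ be the linear map $R\mapsto\Xi$ of Algorithm 2. Let $\mathcal M^\circ$ be the same map with $\mathrm{LS}_\Gamma$ in place of $\mathrm{NAG}_\Gamma$.

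*Step 1: $\mathcal M^\circ\mathcal P_\Omega Z=Z$ for every $Z$ tangent at $X$.* Write $Z_{ij}=z_i^\star\cdot q_j+q_i\cdot z_j^\star$. We claim that after each level, each body $S$ has a matrix $G_S$ with

$$z_w^\star-z_w=G_S*q_w\qquad(w\in S).$$

Initially there are no bodies. Suppose the claim holds before a level. In a piece, define $\xi^\star$ to be $G_S$ at the node of a body $S$ and $z_w^\star-z_w$ at $\langle w\rangle$. Then $J_\Gamma\xi^\star=b$. By Lemma 2, $\mathrm{LS}_\Gamma(b)=\xi^\star-\iota(G)$ for some $G$. So the claim holds on the merged body with this $G$.

Now let $S$ be the last body. The equations for a leftover vertex are solved by $z_w^\star-G_S*q_w$, and Lemma 2(i) makes this solution unique. Thus $z^\star_w-z_w=G_S*q_w$ at every vertex, and $\Xi=Z$.

*Step 2: inexact solves.* Each level is a linear map of $(z,R)$ of norm at most $n^C$. The same is true of the final fit and of the formation of $\Xi$. There are $O(\log n)$ such maps. Telescoping their product and using (3) with $C_0$ large, we obtain

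$$\|\mathcal M\|\le n^{C\log n},\qquad\|\mathcal M-\mathcal M^\circ\|\le\frac1{2n}.$$

*Step 3: curvature.* The component of $E$ normal to the tangent space at $X$ has norm at most $\|E\|_F^2/\sigma_r$ [4]. Steps 1 and 2 therefore give

$$\|\Xi-E\|_F\le\frac{\|E\|_F}{2n}+n^{C\log n}\frac{\|E\|_F^2}{\sigma_r}.$$

Block multiplication shows that $\mathcal R_X(\Xi)-X-\Xi$ equals

$$(I-U_XU_X^\top)\,\Xi V_X\,[U_X^\top(X+\Xi)V_X]^{-1}\,U_X^\top\Xi\,(I-V_XV_X^\top).$$

Its norm is at most $2\|\Xi\|_F^2/\sigma_r$. If the constant in the radius is large enough, the two quadratic terms add up to at most $\|E\|_F/(2n)$. This proves the contraction, and $X_{t+1}$ stays in the ball.

*Cost.* A Nesterov step costs $O(r^2)$ per arc. One iteration thus costs $O(nhr^2N)=O(nr^2\beta^3\log^{18}n)$, which also covers the updates of $z$, the final fit and the retraction. Since $r\le\beta$ and $|\Omega|\ge cn\beta^4\log^{23}n$, this is $O(|\Omega|r)$. Lemma 1 bounds the preprocessing. ∎

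## Appendix E Proofs in Sect. 4

### E.1 Proof of Lemma 3

We first study the *exact run*, in which each body has $q_w=g_S\circ p_w$. Write $p'=p_{w'}$. Let $Q_e=p_wp_w^\top$ when $x$ is a body node, and $Q_e=I$ when it is a vertex node.

After the first step, the estimates have the form $\hat p_{x,w}=H_xp_w$. Indeed, substituting $X_e=p_w\cdot p'$ turns (4) and (5) into

$$H_x=\mathrm{Av}[H_yp'p'^\top Q_e]\,(\mathrm{Av}\,Q_e)^{-1}, \tag{8}$$

$$H_x=\arg\min_H\ \mathrm{Av}\,\|Q_e^{1/2}(H^\top H_y-I)p'\|^2. \tag{9}$$

At a vertex node, (9) is a regression with vector response, and $H_xp_w$ solves its scalar version (5). In the first step, $H_yp'$ is replaced by the Gaussian estimate.

The matrices $g_S$ have cancelled. So the *frames* $H_x$ depend only on the *past*, by which we mean the Gaussian start, the draws so far, and the vectors of the drawn vertices. Write $\|H\|_\infty=\max_x\|H_x\|$.

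*Step 1: concentration.* Let $\Lambda_e$ be functions of $p'$, and also of $p_w$ if $x$ is a body node, that are determined by the past. Suppose they take values in a normed space of dimension at most $r^4$ and are bounded by $\beta^2\lambda$. We claim that, except with probability $n^{-20}$,

$$\Big\|\mathrm{Av}\,\Lambda_e-\frac1{d_x}\sum_{e\text{ at }x}\mathbb E\Lambda_e\Big\|\le\omega\lambda. \tag{10}$$

Here $\mathbb E$ is taken over fresh copies of the arguments.

Each vertex is drawn at some step with probability at most $T\theta$, independently of the others. By (P2) and Hoeffding's inequality, at most $4T\theta d_x$ arcs at $x$ are unavailable because of earlier draws. They shift the conditional mean by at most $4T\theta\beta^2\lambda=\omega\lambda/2$.

Given the past, the coins and vectors of the undrawn vertices are independent. A vertex lying on $m_v$ arcs at $x$ changes the average by at most $2\beta^2\lambda m_v/(\theta^2d_x)$. The vertex of a vertex node does not enter its own average, so (P2) gives $\sum_v(m_v/d_x)^2\le2\tau$. McDiarmid's inequality [27], applied to each coordinate in an Auerbach basis, bounds the fluctuation by

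$$Cr^4\beta^2\lambda\,\theta^{-2}\sqrt{\tau\log n}.$$

This is at most $\omega\lambda/2$ when $h\ge(\beta\log n)^C$, which proves (10). We use (10) a bounded number of times per node and step, and assume that all these instances hold.

*Step 2: mixing.* Let $(WH)_x$ be the mean of $H_y$ over the arcs at $x$. Let $\bar H$ be the degree-weighted mean of $H$ over one side of the piece. By (P1), the non-trivial singular values of $W$ in the degree-weighted norms are at most $1-\gamma$. The piece has at most $n^2$ arcs. So there is an even $T_0=O(\gamma^{-1}\log n)$ with

$$\|W^{T_0}H-\bar H\|_\infty\le\tfrac18\|H\|_\infty.$$

Call $T_0$ steps an *epoch*. Each half of line 1 contains $C'\log n$ epochs, where $C'$ is as large as we wish.

*Step 3: averaging steps.* Update (8) is linear and commutes with left multiplication by a constant matrix. By (10), it sends any family $H$ determined by the past to $WH+O(\omega\|H\|_\infty)$.

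Condition on the first draw and its vectors. Let $P$ be the matrix whose columns are the drawn vectors $p_j$, so that $\|P\|\le n$. The matrix of their Gaussian estimates can be written as $P'+n^{-1}\Psi P$. Here $\Psi$ is a standard Gaussian $r\times r$ matrix, and $P'$ is an independent Gaussian matrix with row covariance $I-n^{-2}P^\top P$. We include both in the past and follow the inputs $P$ and $P'$ separately.

The input $P$ corresponds to frames equal to $I$. It produces frames $Z$ with $\|Z-I\|_\infty=O(T\omega)$ at every step.

The input $P'$ produces frames $\zeta$ with $\|\zeta\|_\infty\le n^3$ after the first step, except with probability $n^{-20}$. An epoch sends $\zeta$ to $\bar\zeta$ plus a family of norm at most $(1/8+O(T_0\omega))\|\zeta\|_\infty$. Since $\bar\zeta=\bar\zeta Z+\bar\zeta(I-Z)$, the result is

$$\bar\zeta Z+\zeta',\qquad\|\zeta'\|_\infty\le\tfrac12\|\zeta\|_\infty.$$

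The first term keeps this form under (8). The family $\zeta'$ is determined by the past, so we can repeat the argument with it.

At the end, the frames are $AZ+\zeta$, where $\|\zeta\|_\infty\le n^{-20}$ and $A=A_0+n^{-1}\Psi$. The matrix $A_0$ is independent of $\Psi$ and has norm at most $2n^3$. By Lemma 8, $\|A^{\pm1}\|\le n^{12}$ except with probability $O(n^{-10})$. The frames are therefore

$$A(I+\Delta_x),\qquad\|\Delta\|_\infty=O(T\omega)=O(c/T).$$

*Step 4: least-squares steps.* Multiplying all $H_y$ on the left by $A$ multiplies the solution of (9) by $A^{-\top}$. So we may take $A=I$. Let $\delta=\|\Delta\|_\infty$ and write $H_x^\top=I-\Theta$. The normal equations are

$$\mathrm{Av}[Q_e\Theta H_yp'p'^\top H_y^\top]=\mathrm{Av}[Q_e\Delta_yp'p'^\top H_y^\top].$$

By (10), the operator on the left is within $O(\delta+\omega)$ of the identity, and the right side is $(W\Delta)_x+O((\delta+\omega)\delta)$. The new deviation is thus

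$$-(W\Delta)_x^\top+O((\delta+\omega)\delta).$$

The product $T_0(\delta+\omega)$ is a small constant and $T_0$ is even. So an epoch sends $\Delta$ to $\bar\Delta$ plus a family of norm at most $\delta/4$. Absorbing $I+\bar\Delta$ into $A$ halves $\delta$. Over all epochs, these factors change $\|A^{\pm1}\|$ by at most a factor $2$.

After line 1, for some $A$ with $\|A^{\pm1}\|\le2n^{12}$, the row frames are $A(I+\Delta_x)$ and the column frames are $A^{-\top}(I+\Delta_y)$. All deviations are at most $n^{-C_1-2}$.

Put $g=L^{-1}A$. By Lemma 2(i), the mean of $p_ip_i^\top$ over the arcs lies between $I/2$ and $3I/2$. The normalization in line 2 therefore forces $\|g^{\pm1}\|\le3/2$. The exact run ends $(n^{-C_1-1},0)$-accurate for $g$.

*Step 5: inexact bodies.* Along the exact run, all computed quantities and all inverses have norm at most $n^C$. Each step, and line 2, is therefore $n^C$-Lipschitz within distance $n^{-C}$ of its exact input. With the same random choices, the actual run stays within $n^{O(T)}\eta\le n^{-C_1-2}$ of the exact one.

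Line 2 applies a single matrix $\tilde B$ to each body. Take $g_x=\tilde Bg_S$. Then $\|g_x-g\|\le n^{-C_1}$ and $\|\tilde B^{\pm1}\|\le4$, so the error within the body is at most $4\eta$. ∎

### E.2 Proof of Lemma 4

Suppose the vectors are $(\delta,8\eta)$-accurate for $g$, with $\|g^{\pm1}\|\le2$ and $\eta\le\delta\le n^{-C_1}$. Lemma 2(ii) applies with $F=g$ and $F'=g^{-\top}$.

Define $\xi_x^\star=g\circ p_w-q_{x,w}$ at vertex nodes and $\xi_x^\star=gg_x^{-1}-I$ at body nodes. These have norm $O(\delta)$, and applying them brings every vector within $O(\eta)$ of $g\circ p_w$. Taylor expansion gives

$$b=J_\Gamma\xi^\star+O\big(n^C(\delta^2+\eta)\big).$$

By Lemma 2(ii) and (3), the computed correction is

$$\xi=\xi^\star+\iota(G)+O\big(n^C(\delta^2+\eta+n^{-C_0\log n}\delta)\big),\qquad\|G\|\le n^C\delta.$$

Put $g^+=(I+G)g$, and $g_x^+=(I+\xi_x)g_x$ at body nodes. To first order, $\iota(G)$ acts as $I+G$. So for an absolute constant $C_2$, the new vectors are accurate for $g^+$ with

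$$\delta^+\le\delta/4+n^{C_2}(\delta^2+\eta).$$

Moreover $\|g^+-g\|\le n^{C_2}\delta$, and the error within each body grows by a factor of at most $1+n^{C_2}\delta$.

Take $C_1=C_2+3$. The bound $\delta$ halves as long as $\delta\ge8n^{C_2}\eta$, and we stop when it falls below this value. The sum of $n^{C_2}\delta$ over these steps is at most $2n^{-3}$, so the hypotheses persist. At the end, every vector is within $O(\sqrt\beta\,n^{C_2}\eta)\le n^{C_1}\eta$ of $g\circ p_w$. ∎

### E.3 Proof of Theorem 2

The hierarchy is independent of the factors. The events used for Lemma 3 concern only the frames, which do not depend on the outputs of earlier levels. A union bound therefore makes Lemmas 1–4 hold for all pieces with probability $1-O(1/n)$.

At level $\ell=0,1,\dots$, use

$$\eta_\ell=n^{C_1\ell}\eta_0,\qquad\eta_0=\varepsilon\,n^{-C(T+\log n)}.$$

There are $O(\log n)$ levels, so for large $C$ every $\eta_\ell$ meets the hypothesis of Lemma 3. By induction, all bodies are solved to accuracy $\eta_{\ell+1}$ after level $\ell$. By Lemma 2(i), fitting the leftover vertices and forming $\hat X$ lose another factor $n^{O(1)}$. Hence $\|\hat X-X_\star\|_F\le\varepsilon$.

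Each arc takes part in $T+O(N\log(1/\eta_0))$ steps of cost $\mathrm{poly}(r)$. The same bound per level covers moving each vertex of a body. Including Lemma 1, the total cost is

$$O(|\Omega|\log n)+n(\beta\log n)^{O(1)}\log(2/\varepsilon).$$

Choose the exponent in the connectivity $k$ at least as large as this last exponent, and large enough that $k\ge2K$. Then $|\Omega|\ge nk/2$ gives the stated bound. ∎
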